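# Inverting the Time-Lagged Gram Matrix: Consistency and Divergence of Kernel Perron–Frobenius Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel transfer operators describe a Markov process through covariance operators on a reproducing kernel Hilbert space. The Gram matrix formula of Klus, Schuster, and Muandet for the kernel Perron–Frobenius operator contains the unregularized inverse of the time-lagged Gram matrix. We observe that this formula differs from the plug-in estimate covered by their consistency theorem, and we ask whether it converges. For the Gaussian kernel and a class of other entire kernels, it does so in every dimension $d$: with $n$ data pairs, the two estimates agree up to $\exp(-c\,n^{1/d}\log n)$. Real analyticity is not enough, since every analytic Gaussian mixture that is not entire fails for a simple system. For every Matérn kernel, the formula diverges along stationary trajectories of every process with a bounded, continuous, positive transition density. The Ornstein–Uhlenbeck process serves as a guiding example.

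## 1 Introduction

The Perron–Frobenius and Koopman operators encode how densities and observables of a dynamical system evolve. Kernel methods approximate them from pairs of states $(x_i,y_i)$ separated by a lag time $\tau$ (Williams et al., 2015). Klus et al. (2020) introduced four kernel transfer operators and gave a Gram matrix formula for each. The formulas for the kernel Koopman operator and its adjoint invert only a positive definite matrix, and their errors are by now well understood (Kostic et al., 2023; Philipp et al., 2024).

The formula for the kernel Perron–Frobenius operator is of a different kind. It reads

$$
\widetilde{\mathcal P}=\Psi\,G_{XY}^{-1}\,(G_{XX}+n\varepsilon I)^{-1}\,G_{XY}\,\Phi^\top, \tag{1}
$$

where $G_{XY}=[k(x_i,y_j)]$ is the time-lagged Gram matrix (Klus et al., 2020, Table 2 and Proposition 3.6). Its adjoint is the formula for the embedded Koopman operator. The matrix $G_{XY}$ is nonsymmetric, can be singular for pairwise distinct data, and is inverted without regularization.

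The derivation of (1) equates it with the plug-in estimate after applying $\Phi^\top$. This only matches values at the points $x_i$, and the two operators are in general different. The consistency proof in that paper treats the plug-in estimate. To our knowledge, it has not been asked whether (1) itself converges. Our contributions are:

1. We identify (1) as an oblique projection of the plug-in estimate (Section 3.2).
2. We prove that it is consistent for the Gaussian kernel in every dimension. The reason is that interpolation with $n$ random nodes and $n$ different random centers attains the best rate possible for any $n$-dimensional space, to leading order in the exponent (Sections 3.3 and 3.4).
3. We show that it is inconsistent for inverse multiquadrics and related analytic kernels (Section 3.5).
4. We prove that it diverges on trajectory data for every Matérn kernel (Section 3.6).

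Section 2 fixes the setting. Section 3 contains the results, their proofs, and a comparison with earlier work. Section 4 lists the cases that remain open.

## 2 Notation and Preliminaries

Throughout, $m=n^{1/d}$, and *w.h.p.* means with probability tending to one as $n\to\infty$. Constants $C$ may change from line to line and do not depend on $n$. We write $\|f\|_Q$ for the supremum norm on a cube $Q=[-R,R]^d$ and $\Pi_r$ for the polynomials of total degree at most $r$.

### 2.1 Kernels

We consider kernels $k(x,x')=\int e^{i\xi\cdot(x-x')}w(\xi)\,d\xi$ on $\mathbb R^d$, where $w$ is an even probability density. They are strictly positive definite. The reproducing kernel Hilbert space $\mathbb H$ has inner product $\langle\cdot,\cdot\rangle$, and $\|f\|^2$ is a constant multiple of $\int|\hat f|^2/w$. The features $\phi(x)=k(x,\cdot)$ have norm one.

**Definition 2.1.** The kernel is of

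- *type (E)* if $w$ is bounded away from zero near the origin and $\int e^{c|\xi|^\gamma}w(\xi)\,d\xi<\infty$ for some $c>0$ and $\gamma>1$;
- *type (A)* if $k(x,x')=\int e^{-t|x-x'|^2}d\mu(t)$, where $\mu$ is a probability measure on $(0,\infty)$ and $\int e^{ct}d\mu(t)$ is finite for some, but not all, $c>0$;
- *type (M)* if $w(\xi)\propto(\sigma^{-2}+|\xi|^2)^{-\alpha}$ with $\alpha=\nu+d/2$ and $\nu,\sigma>0$.

The Gaussian kernel is of type (E) with $\gamma=2$. The inverse multiquadrics $(1+|x-x'|^2/\sigma^2)^{-b}$, $b>0$, are of type (A). Type (M) is the Matérn family, which contains the Laplacian kernel.

Kernels of type (A) satisfy the integral condition in (E) with $\gamma=1$. For both types, the $j$th directional derivatives of $f\in\mathbb H$ are bounded by $(\int|\xi|^{2j}w)^{1/2}\|f\|\le(Cj^{1/\gamma})^j\|f\|$. Hence $f$ is real analytic. With $\kappa=1-1/\gamma$, its Taylor polynomial $T_jf$ of degree $j-1$ at the origin satisfies

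$$
\|f-T_jf\|_Q\le (C_0R\,j^{-\kappa})^j\,\|f\|. \tag{2}
$$

### 2.2 Transfer Operators and Data

Let a Markov process on $\mathbb X\subset\mathbb R^d$ have transition density $p_\tau(y\mid x)\le\bar p<\infty$. We use two sampling schemes.

- **(P)** The pairs $(x_i,y_i)$ are i.i.d., $x_i$ has a density bounded by $\bar p$, and $y_i\sim p_\tau(\cdot\mid x_i)$.
- **(T)** The points $x_1,\dots,x_{n+1}$ form a stationary ergodic trajectory with invariant law $\pi$, and $y_i=x_{i+1}$.

Write $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$. The feature matrices $\Phi=[\phi(x_1),\dots,\phi(x_n)]$ and $\Psi=[\phi(y_1),\dots,\phi(y_n)]$ have ranges $V_X$ and $V_Y$. The Gram matrices are $G_{XX}=\Phi^\top\Phi$, $G_{XY}=\Phi^\top\Psi$, and $G_{YY}=\Psi^\top\Psi$.

The covariance operators are $\mathcal C_{XX}f=\mathbb E[f(x_1)\phi(x_1)]$ and $\mathcal C_{YX}f=\mathbb E[f(x_1)\phi(y_1)]$. The kernel Perron–Frobenius operator with respect to the law of $x_1$ and its *plug-in estimate* are

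$$
\mathcal P_k=(\mathcal C_{XX}+\varepsilon\mathcal I)^{-1}\mathcal C_{YX},
\qquad
\widehat{\mathcal P}=(\Phi\Phi^\top+n\varepsilon\mathcal I)^{-1}\Psi\Phi^\top .
$$

We have $\|\widehat{\mathcal P}\|\le1/\varepsilon$. For fixed $\varepsilon>0$, the law of large numbers or the ergodic theorem gives $\|\widehat{\mathcal P}-\mathcal P_k\|\to0$ in probability. Under (P), the error is $O_p(n^{-1/2})$ (Klus et al., 2020, Theorem 3.14).

### 2.3 Polynomial Inequalities

The Remez inequality of Brudnyi and Ganzburg (1973) states that $\|q\|_Q\le(4d|Q|/|E|)^r\sup_E|q|$ for $q\in\Pi_r$ and every $E\subset Q$ of positive measure. For $r\ge1$ and $t>0$, it follows that

$$
\big|\{z\in Q:\ |q(z)|<t^r\|q\|_Q\}\big|\le4d\,|Q|\,t. \tag{3}
$$

For $q=\sum_\beta q_\beta z^\beta\in\Pi_r$, the function $e^{-t|z|^2}q$ lies in the space of the Gaussian kernel $e^{-t|x-x'|^2}$ (Steinwart et al., 2006). Its squared norm there is

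$$
\sum\nolimits_\beta\beta!\,(2t)^{-|\beta|}q_\beta^2. \tag{4}
$$

On a fixed cube, Markov's coefficient bound, applied in each variable, gives $\sum_\beta q_\beta^2\le C^r\|q\|_Q^2$.

## 3 The Gram Matrix Estimate and Its Limit

### 3.1 Main Results

The plug-in estimate converges for all three types of kernels. Table 1 shows how differently (1) behaves. All statements about operator norms carry over to the embedded Koopman operator by taking adjoints.

*Table 1: Behavior of the estimate (1) for fixed $\varepsilon$.*

| Kernel | Data | Behavior | Result |
|---|---|---|---|
| (E), e.g., Gaussian | (P) or (T), all moments finite | within $e^{-cn^{1/d}\log n}$ of $\widehat{\mathcal P}$ | Theorem 3.5 |
| (A), e.g., inverse multiquadric | (P), a system on two cubes | norm can exceed $e^{n^{1/d}}$ | Theorem 3.7 |
| (M), Matérn | (T), any continuous positive $p_\tau$ | norm at least $n^{1+\nu/d-o(1)}$ | Theorem 3.9 |

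### 3.2 The Oblique Projection

**Proposition 3.1.** *Let $G_{XY}$ be invertible and set $\mathcal J=\Psi G_{XY}^{-1}\Phi^\top$. Then $\mathcal Jf$ is the unique element of $V_Y$ that agrees with $f$ on $X$. Moreover, $\widetilde{\mathcal P}=\mathcal J\widehat{\mathcal P}$, $\widehat{\mathcal P}=\widehat{\mathcal P}\mathcal J$, and*

$$
(\widetilde{\mathcal P}-\widehat{\mathcal P})f=\frac1{n\varepsilon}\sum_{i=1}^n(\widehat{\mathcal P}f)(x_i)\,\big(\phi(x_i)-\mathcal J\phi(x_i)\big). \tag{5}
$$

*Proof.* We have $\Phi^\top\mathcal J=\Phi^\top$ and $\mathcal J\Psi=\Psi$. This gives the first claim and $\widehat{\mathcal P}=\widehat{\mathcal P}\mathcal J$. The function $F=\widehat{\mathcal P}f$ solves

$$
n\varepsilon F+\sum_iF(x_i)\phi(x_i)=\sum_if(x_i)\phi(y_i). \tag{6}
$$

Evaluating (6) on $X$ gives $\Phi^\top F=(G_{XX}+n\varepsilon I)^{-1}G_{XY}\Phi^\top f$, so $\mathcal JF=\widetilde{\mathcal P}f$. Applying $\mathcal I-\mathcal J$ to (6) gives (5). ∎

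For types (E) and (A), $G_{XY}$ is almost surely invertible. Indeed, the data have a joint density, and $\det G_{XY}$ is a real analytic function of them. It is nonzero for distinct $x_1,\dots,x_n$ if $Y=X$ under (P), or if $x_{n+1}=x_1$ under (T).

**Remark 3.2.** The two estimates have the same nonzero eigenvalues, and $\mathcal J$ maps the corresponding eigenfunctions of $\widehat{\mathcal P}$ to those of $\widetilde{\mathcal P}$. Equation (6) also yields an exact Gram matrix formula for the plug-in estimate,

$$
\widehat{\mathcal P}=\tfrac1{n\varepsilon}\big[\Psi-\Phi(G_{XX}+n\varepsilon I)^{-1}G_{XY}\big]\Phi^\top. \tag{7}
$$

This is the Woodbury identity, as used for density ratios by Kanamori et al. (2012).

### 3.3 Polynomials on Random Points

We need bounds that hold for all subsets of the data at once. Call $z_1,\dots,z_n$ *diffuse* if each $z_i$, given its predecessors, has a density bounded by $\bar p$. Subsequences of diffuse sequences are diffuse, and both $X$ and $Y$ are diffuse under either scheme. Set

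$$
\omega=\max(1,4d\bar p|Q|),\qquad \ell(s)=s^{1/d}\log(e\omega n/s)\quad(1\le s\le n).
$$

Let $W_D$ be the span of the first $D$ monomials, ordered by total degree. Its elements have degree at most $dD^{1/d}$.

**Proposition 3.3.** *Let $z_1,\dots,z_n$ be diffuse and $0<\theta<1$. Outside an event of probability at most $1/n$, the following holds whenever all $z_i$ lie in $Q$. For every nonempty index set $S$, with $s=|S|$ and $D=\lfloor(1-\theta)s\rfloor$,*

$$
\|q\|_Q\le e^{C\ell(s)}\max_{i\in S}|q(z_i)|\qquad\text{for all }q\in W_D .
$$

*The constant $C$ depends only on $d$ and $\theta$.*

*Proof.* Fix $S$ with $D\ge1$ and relabel its points $z_1,\dots,z_s$, keeping their order. Let $v=(v_1,\dots,v_D)^\top$ be an orthonormal basis of $W_D$ for the uniform distribution on $Q$. Put

$$
r=\lfloor ds^{1/d}\rfloor,\quad B=2(8d)^r,\quad t=\frac1\omega\Big(\frac s{en}\Big)^{6/\theta},\quad\lambda=\Big(\frac{t^{2r}}{8sB^2}\Big)^{2/\theta}.
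$$

By (3), every $q\in\Pi_r$ satisfies $|q|\ge(8d)^{-r}\|q\|_Q$ on half of $Q$. Hence $1\le\|c^\top v\|_Q\le B$ for every unit vector $c$.

Let $M_i=\lambda I+\sum_{j\le i}v(z_j)v(z_j)^\top$. Choose measurably a unit eigenvector $c_i$ for the smallest eigenvalue of $M_{i-1}$. Call step $i$ *bad* if $z_i\in Q$ and $|c_i^\top v(z_i)|<t^r$. By (3), this has conditional probability at most $\omega t$. The probability of at least $\theta s/2$ bad steps is therefore at most

$$
2^s(\omega t)^{\theta s/2}\le\big(s/(en)\big)^{2s}.
$$

Summing over all $S$ gives at most $\sum_{s=1}^n(s/(en))^s$. The terms of this sum decrease, so it is at most $1/(en)+4/(e^2n)<1/n$.

Now let all points lie in $Q$ and let fewer than $\theta s/2$ steps be bad. Suppose that $\lambda_{\min}(M_s)\le2\lambda$. Then the same holds for every $M_i$. The ratio

$$
\det M_i/\det M_{i-1}=1+v(z_i)^\top M_{i-1}^{-1}v(z_i)
$$

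is always at least one. At steps that are not bad, it is at least $t^{2r}/(2\lambda)\ge1$. Thus

$$
\Big(\frac{t^{2r}}{2\lambda}\Big)^{(1-\theta/2)s}\le\frac{\det M_s}{\det M_0}\le\Big(\frac{2sB^2}\lambda\Big)^{(1-\theta)s}.
$$

This implies $\lambda^{-\theta/2}\le4sB^2t^{-2r}$, contrary to the definition of $\lambda$.

Consequently $\sum_{i\in S}q(z_i)^2\ge\lambda B^{-2}\|q\|_Q^2$ on $W_D$. The claim follows because $\log(sB^2/\lambda)\le C\ell(s)$. ∎

For $a\in\mathbb R^n$, define

$$
[a]_N=\sup\Big\{\Big|\sum_ia_iq(z_i)\Big|:\ q\in\Pi_N,\ \|q\|_Q\le1\Big\}.
$$

The next result says that a sparse vector cannot nearly annihilate the polynomials of low degree.

**Proposition 3.4.** *Let $z_1,\dots,z_n$ be diffuse. Outside an event of probability at most $2/n$, the following holds whenever all $z_i$ lie in $Q$. For $1\le s\le n$, every vector $a$ with at most $s$ nonzero entries satisfies*

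$$
\|a\|_\infty\le e^{L_s}[a]_{N_s},\qquad\text{where }0\le L_s\le C\ell(s),\quad N_s\le Cs^{1/d}.
$$

*The constant $C$ depends only on $d$.*

*Proof.* Choose $\theta\le1/3$ such that $u^{1/d}(1+\log(1/u))\le1/4$ for $0<u\le2\theta$. We exclude the event of Proposition 3.3. We also exclude the event that two points are closer than $R/(\omega n^3)$ in the maximum norm, which has probability at most $1/n$.

For $s\le2$, a polynomial of degree at most one gives the claim with $L_s=\log(2\omega n^3)$.

Let $s\ge3$ and let $a$ be supported in a set $S$ of size $s$. Put $D=\lfloor(1-\theta)s\rfloor\ge2$ and $s'=s-D+1$. Then $s'<s$ and $s'\le\theta s+2$. Let $S'\subset S$ index the $s'$ entries of largest modulus, and let $b=\min_{i\in S'}|a_i|$.

Since $S\setminus S'$ has $D-1$ elements, some $q\in W_D$ with $\|q\|_Q=1$ vanishes at the corresponding points. By Proposition 3.3, $|q(z_i)|\ge e^{-C\ell(s)}$ for some $i\in S'$. The vector $(a_iq(z_i))_i$ is supported in $S'$. With $N_s=N_{s'}+\lfloor ds^{1/d}\rfloor$, the induction hypothesis applied to this vector gives

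$$
b\,e^{-C\ell(s)}\le e^{L_{s'}}[a]_{N_s}.
$$

Applied to the restriction of $a$ to $S'$, it gives

$$
\|a\|_\infty\le e^{L_{s'}}\big([a]_{N_s}+sb\big).
$$

We may therefore take $L_s=2L_{s'}+C\ell(s)$.

For $s\ge2/\theta$ we have $s'\le2\theta s$. The choice of $\theta$ then yields $\ell(s')\le\ell(s)/4$ and $(s')^{1/d}\le s^{1/d}/4$. For $s<2/\theta$, the recursion has bounded length and $\ell(s')\le(1+\log s)\ell(s)$. Both bounds follow by induction. ∎

### 3.4 Consistency for Entire Kernels

We assume here that the data lie w.h.p. in cubes $Q=[-R_n,R_n]^d$ with $1\le R_n=n^{o(1)}$. By Markov's inequality, such cubes exist whenever all moments of $x_1$ and $y_1$ are finite.

**Theorem 3.5.** *Let $k$ be of type (E), let the data follow (P) or (T), and let $0<c<\kappa\,(d!)^{1/d}$. Then w.h.p.*

$$
\sup_{x\in Q}\|\phi(x)-\mathcal J\phi(x)\|\le m^{-cm} \tag{8}
$$

*and, simultaneously for all $\varepsilon>0$,*

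$$
\|\widetilde{\mathcal P}-\widehat{\mathcal P}\|\le\varepsilon^{-2}m^{-cm}.
$$

*In particular, $\|\widetilde{\mathcal P}-\mathcal P_k\|\to0$ in probability for fixed $\varepsilon$, with rate $O_p(n^{-1/2})$ under (P).*

*Proof.* By (5), it suffices to prove (8). Choose $c'$ with $c<c'<\kappa(d!)^{1/d}$ and $\delta\in(0,1)$ with $3\delta\le c'-c$. Note that $\omega=m^{o(1)}$.

*Step 1.* We show that the following hold w.h.p.

- **(a)** If $a$ has at most $s$ nonzero entries, then $\|\Phi a\|$ and $\|\Psi a\|$ are at least $m^{-Cs^{1/d}}\|a\|_1$.
- **(b)** If $g\in\mathbb H$ vanishes on $X$, then $\|g\|_Q\le m^{-c'm}\|g\|$.
- **(c)** For $g\in V_X$, the measure of $\{z\in Q:|g(z)|<m^{-\delta m}\|g\|_Q\}$ is bounded by a deterministic sequence tending to zero.

For (a), let $N=N_s\le Cn$ and $\chi(z)=\prod_{l=1}^d\operatorname{sinc}(z_l/n^2)^{N+1}$, where $\operatorname{sinc}t=\sin t/t$. For large $n$ we have $\chi\ge1/2$ on $Q$.

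Let $q\in\Pi_N$ with $\|q\|_Q\le1$. Chebyshev's growth bound on lines through the origin gives $|q(z)|\le(2\max(1,|z|_\infty))^N$. Hence $\|q\chi\|_{L^2}\le n^{C(N+1)}$. The Fourier transform of $q\chi$ is supported where $|\xi|_\infty\le(N+1)/n^2$, and $w$ is bounded below there. So $\|q\chi\|\le n^{C(N+1)}$ as well.

Proposition 3.4, applied to the vector $(a_i\chi(x_i))_i$, provides such a $q$ with

$$
\tfrac12\|a\|_\infty\le e^{C\ell(s)}|\langle q\chi,\Phi a\rangle|\le m^{Cs^{1/d}}\|\Phi a\|.
$$

Since $\|a\|_1\le n\|a\|_\infty$, this proves (a) for $\Phi$. The argument for $\Psi$ is the same.

For (b), choose $b$ with $c'/\kappa<b<(d!)^{1/d}$ and let $j=\lfloor bm\rfloor$. Then $\dim\Pi_j\le(1-\theta)n$ for some $\theta>0$ and all large $n$. Apply Proposition 3.3 with $s=n$ to $T_jg$. Together with (2), this gives

$$
\|g\|_Q\le\big(1+(e\omega)^{Cm}\big)(C_0R_nj^{-\kappa})^j\|g\|=m^{-(\kappa b-o(1))m}\|g\|.
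$$

For (c), let $g=\Phi a$. Then $\|g\|^2\le\|a\|_1\|g\|_Q$, so (a) gives $\|g\|\le m^{Cm}\|g\|_Q$. Take $j=\lceil C_1m\rceil$ with $\kappa C_1>C+2$. By (2), the polynomial $q=T_jg$ satisfies $\|g-q\|_Q\le m^{-2m}\|g\|_Q$. On the set in (c), we therefore have $|q|<4m^{-\delta m}\|q\|_Q$. By (3), this set has measure at most $m^{-\delta/C_1+o(1)}$.

*Step 2.* Write $\mathcal J\phi(x)=\sum_ja_j(x)\phi(y_j)$. By Cramer's rule, $a_j=g_j/g_j(y_j)$, where $g_j(z)$ is the determinant of $G_{XY}$ with $y_j$ replaced by $z$. The function $g_j$ lies in $V_X$ and is determined by $X$ and the $y_i$ with $i\ne j$.

Call $j$ *large* if $\|a_j\|_Q>m^{\delta m}$, that is, if $|g_j(y_j)|<m^{-\delta m}\|g_j\|_Q$. Under (P), the conditional density of $y_j$ given all other data is at most $\bar p$. Property (c) depends only on $X$. Hence the probability that (c) holds, $y_j\in Q$, and $j$ is large tends to zero uniformly in $j$. By Markov's inequality, for each fixed $\eta>0$, w.h.p. at most $\eta n$ indices are large.

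Under (T), the same argument applies to $j=n$ and shows that w.h.p. this index is not large.

*Step 3.* Fix $x\in Q$, and put $a=(a_j(x))_j$ and $g=\phi(x)-\Psi a$. The function $g$ vanishes on $X$, and

$$
\|g\|^2=g(x)-\sum_ja_jg(y_j). \tag{9}
$$

Under (T), only the term $j=n$ remains in the sum. Then (b) gives $\|g\|\le(1+m^{\delta m})m^{-c'm}$, which implies (8).

Under (P), (9) and (b) give

$$
\|g\|\le(1+\|a\|_1)\,m^{-c'm}. \tag{10}
$$

Split $a=a'+a''$, where $a'$ contains the entries with large indices. Then $\|a''\|_1\le nm^{\delta m}$. Choose $\eta$ with $C\eta^{1/d}\le\delta$, where $C$ is the constant in (a). By (a) and (10),

$$
m^{-\delta m}\|a'\|_1\le\|\Psi a'\|\le1+\|a''\|_1+\|g\|\le2(1+\|a''\|_1)+m^{-c'm}\|a'\|_1.
$$

Since $\delta<c'$, the last term can be absorbed on the left. Thus $1+\|a\|_1\le m^{3\delta m}$ for large $n$, and (10) yields (8). ∎

**Remark 3.6.**

(i) For the Gaussian kernel, the threshold $(d!)^{1/d}/2$ in (8) is optimal among all $n$-dimensional subspaces $V\subset\mathbb H$. Let $j\sim(d!)^{1/d}m$ be minimal with $\dim\Pi_j>n$. Some nonzero $f=e^{-t|z|^2}q$ with $q\in\Pi_j$ is orthogonal to $V$. By (4),

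$$
\sup_{x\in[-1,1]^d}\operatorname{dist}(\phi(x),V)\ge\frac{\|f\|_{[-1,1]^d}}{\|f\|}\ge\frac{C^{-j}}{\sqrt{j!}}=m^{-((d!)^{1/d}/2+o(1))m}.
$$

(ii) For $d\ge2$, no such theorem holds for all data. Exchanging $y_1$ and $y_2$ along paths without collisions reverses the sign of $\det G_{XY}$. So $G_{XY}$ is singular for some pairwise distinct points. This is the classical Mairhuber–Curtis argument.

### 3.5 Inconsistency for Analytic Kernels

The condition $\gamma>1$ in Theorem 3.5 cannot be relaxed to $\gamma=1$.

**Theorem 3.7.** *Let $k$ be of type (A). There are disjoint congruent cubes $Q$ and $Q'$ with the following property. Let the data follow (P), with $x_i$ uniform on $\mathbb X=Q\cup Q'$ and $p_\tau(\cdot\mid x)$ uniform on $Q'$. Then, for every $\varepsilon>0$,*

$$
\limsup_{n\to\infty}\ \mathbb P\big(\|\widetilde{\mathcal P}\|>e^{m}\big)\ge\tfrac14 .
$$

*Proof.* Fix $R\le1$ with $C_0R\le1/(16d)$. Let $Q'=Q+Te_1$ with $T\ge8\sqrt d$. No constant $C$ below depends on $T$. Factors depending on $\varepsilon$ and powers of $n$ are absorbed into $e^{Cm}$ for large $n$.

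*Step 1: Gram matrices within a cube.* Choose $c$ with $\int e^{ct}d\mu=\infty$. Then $\mu([m,m+1))\ge e^{-2cm}$ for infinitely many integers $m$. We restrict to the corresponding $n=m^d$.

Let $z_1,\dots,z_n$ be independent and uniform on $Q$, and let $t\in[m,m+1)$. Apply Proposition 3.4 with $s=n$ to the vector $(a_ie^{-t|z_i|^2})_i$. For polynomials of degree at most $Cm$ that are bounded by one on $Q$, the quantity (4) is at most $e^{Cm}$. Hence, w.h.p., for all such $t$ and all $a$,

$$
\|a\|_2^2\le e^{Cm}\sum_{i,j}a_ia_je^{-t|z_i-z_j|^2}.
$$

Integrating with respect to $\mu$, we see that the Gram matrix of $k$ at these points has smallest eigenvalue at least $e^{-Cm}$.

Let $Z$ consist of the points $x_i\in Q$ with $i\ge2$. Translating the points of $Q'$ back to $Q$ turns both $X$ and $Y$ into uniform samples on $Q$. So the eigenvalue bound holds w.h.p. for $G_{YY}$ and $G_{ZZ}$. Also, $|Z|\ge n/3$ w.h.p.

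*Step 2: A test function.* For $y\in Q'$, the mixture formula extends $\phi(y)$ holomorphically to the complex ball $|z|\le T/4$, where it is bounded by one. Let $j=\lfloor m/8\rfloor$. By Cauchy's estimates, $\phi(y)$ is within

$$
\zeta=(4\sqrt d/T)^j
$$

of $\Pi_j$, uniformly on $Q$.

For large $n$ we have $2\dim\Pi_j<n/3$. Thus there is a unit vector $b$, depending only on $Z$, that is orthogonal to $q(Z)$ and to $G_{ZZ}\,q(Z)$ for all $q\in\Pi_j$. The function $g=\sum_{z\in Z}b_z\phi(z)$ satisfies

$$
\|g\|\le\sqrt n,\qquad\|g\|_Q\ge e^{-Cm},\qquad\|g\|_{Q'}\le\sqrt n\,\zeta .
$$

Choose an integer $N\le Cm$ with $\sqrt n\,2^{-N}\le\|g\|_Q/4$. By (2), $\|g-T_Ng\|_Q\le(8d)^{-N}\|g\|_Q/4$. Then (3) with $t=1/(8d)$ shows that $|g|\ge(8d)^{-N}\|g\|_Q/2\ge e^{-Cm}$ on half of $Q$. The point $x_1$ is independent of $Z$, so it falls into this set with probability at least $1/4$.

Let $f=\phi(0)$ and $F=\widehat{\mathcal P}f$. The limit $\mathcal P_kf$ of $F$ is real analytic. It is nonzero because $\mathcal C_{YX}f>0$, so its zero set has measure zero. Hence $|F(x_1)|\ge1/n$ w.h.p. With probability at least $1/4-o(1)$, we obtain

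$$
|F(x_1)g(x_1)|\ge e^{-Cm}. \tag{11}
$$

*Step 3: An upper bound.* Suppose that $\|\widetilde{\mathcal P}\|\le e^m$. By Step 1, $\widetilde{\mathcal P}f=\Psi a$ with $\|a\|_1\le e^{Cm}$. This function agrees with $F$ on $X$. Thus $F(Z)$ is within $e^{Cm}\zeta$ of $q(Z)$ for some $q\in\Pi_j$. The inner product of (6) with $g$ gives

$$
F(x_1)g(x_1)=-b^\top(G_{ZZ}+n\varepsilon I)F(Z)-\sum_{i\ge2,\ x_i\in Q'}F(x_i)g(x_i)+\sum_if(x_i)g(y_i).
$$

Each of the three terms on the right is at most $e^{Cm}\zeta$ in modulus. For sufficiently large $T$, this contradicts (11). ∎

### 3.6 Divergence for Matérn Kernels

For a finite set $S$, let $\mathbb H_S=\{f\in\mathbb H:f|_S=0\}$. For $x,x'\notin S$, let $u$ and $v$ be the orthogonal projections of $\phi(x)$ and $\phi(x')$ onto $\mathbb H_S$, and set

$$
\rho=\frac{\langle u,v\rangle}{\|u\|\,\|v\|}.
$$

For a Gaussian field with covariance $k$, this is the partial correlation of the values at $x$ and $x'$ given those on $S$. Its smallness is known in spatial statistics as *screening*. We will see that the error of (1) along a trajectory grows like $1/|\rho|$.

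**Proposition 3.8.** *Let $k$ be of type (M) and $r>0$. There are $C,h_0>0$ with the following property. Suppose that $|x-x'|\ge3r$ and that every point of $B(x,r)\cup B(x',r)$ is within distance $h\le h_0$ of $S$. Then $|\rho|\le Ch^{2\nu+2d}$.*

*Proof.* Let $x=0$, $B=B(0,r)$, and $h_0\le1$. The space $\mathbb H$ is the Sobolev space $H^\alpha(\mathbb R^d)$. Its inner product is $\langle f,g\rangle=(\mathcal Lf,g)_{L^2}$, where $\mathcal L$ is a multiple of $(\sigma^{-2}-\Delta)^\alpha$. We use three standard facts.

- **(F1)** For $f\in\mathbb H_S$, we have $\|f\|_{L^2(B)}\le Ch^\alpha\|f\|$ (Narcowich et al., 2005; Arcangéli et al., 2007, for all real $\alpha>d/2$). If $f$ is also supported in $B$, interpolation gives $\|f\|_{H^{\alpha-t}}\le Ch^t\|f\|$ for $0\le t\le\alpha$.
- **(F2)** Multiplication by $\chi\in C_c^\infty$ is bounded on $\mathbb H$, and the commutator $[\mathcal L,\chi]$ has order $2\alpha-1$ (Taylor, 1981). Thus $|\langle f,\chi g\rangle-\langle\chi f,g\rangle|\le C\|f\|_{H^{\alpha-1}}\|g\|$.
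- **(F3)** Away from the origin, the convolution kernel of $\mathcal L$ is smooth and rapidly decreasing. If the supports of $f$ and $g$ are a fixed distance apart, then $|\langle f,g\rangle|\le C\|f\|_{L^1}\min(\|g\|_{L^1},\|g\|_{L^2})$.

Rescale $u$ and $v$ to unit norm and put $\Lambda=\|u\|_{L^1(B)}$. Note that $u$ is orthogonal to every $f\in\mathbb H_S$ with $f(0)=0$.

*Step 1: The far part of $u$.* Let $J=\lceil4\alpha\rceil$. Fix $\chi_0,\dots,\chi_{J+1}\in C_c^\infty(B)$ with $\chi_0=1$ near $0$ and $\chi_{j+1}=1$ near $\operatorname{supp}\chi_j$. Put $u_j=(1-\chi_j)u\in\mathbb H_S$ and

$$
b_j(f)=\langle f,\chi_ju_j\rangle-\langle\chi_jf,u_j\rangle.
$$

Since $\langle u,(1-\chi_j)u_j\rangle=0$, we have $\|u_j\|^2=b_j(u)$. For $1\le j\le J$, decompose $u=\chi_{j-1}u+\chi_{j+1}u_{j-1}+u_{j+1}$. Then

$$
\begin{aligned}
|b_j(\chi_{j-1}u)|&=|\langle\chi_{j-1}u,(1-\chi_j)u_j\rangle|\le C\Lambda\|u_j\|,\\
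|b_j(\chi_{j+1}u_{j-1})|&\le Ch^{1/2}\|u_{j-1}\|\,\|u_j\|,\\
|b_j(u_{j+1})|&=|\langle(1-\chi_{j+1})u_{j-1},\chi_ju_j\rangle|\le Ch^\alpha\|u_{j-1}\|\,\|u_j\|.
\end{aligned}
$$

The first line uses (F3), the second (F2) and (F1) with $t=1/2$, and the third (F3) and (F1). Hence $\|u_j\|\le C(\Lambda+h^{1/2}\|u_{j-1}\|)$. Iterating gives

$$
\|u_J\|\le C(\Lambda+h^{2\alpha}). \tag{12}
$$

*Step 2: The near part of $u$.* Let $\tilde u=\chi_Ju$ and $f_\beta=z^\beta\tilde u$ for multi-indices $\beta$. For $\beta\ne0$, the function $z^\beta f_\beta\in\mathbb H_S$ vanishes at $0$. Therefore

$$
|\langle\tilde u,z^\beta f_\beta\rangle|=|\langle u_J,z^\beta f_\beta\rangle|\le C\|u_J\|\,\|f_\beta\|.
$$

Let $\mathcal L_\beta$ be the Fourier multiplier obtained by applying $(i\partial_\xi)^\beta$ to the symbol of $\mathcal L$. It has order $2\alpha-|\beta|$. Leibniz's rule gives

$$
\langle\tilde u,z^\beta f_\beta\rangle=\|f_\beta\|^2+\sum_{\beta'<\beta}\binom\beta{\beta'}(\mathcal L_{\beta-\beta'}f_{\beta'},f_\beta)_{L^2}.
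$$

Let $|\beta|\le d<2\alpha$. Applying (F1) with $t=|\beta-\beta'|/2$ to both factors bounds each summand by $Ch^{|\beta-\beta'|}\|f_{\beta'}\|\|f_\beta\|$. By induction, $\|f_\beta\|\le C(h^{|\beta|}+\|u_J\|)$.

The Cauchy–Schwarz inequality inside and outside a ball of optimal radius, followed by (F1), now gives

$$
\|\tilde u\|_{L^1}^2\le C\|\tilde u\|_{L^2}\,\big\||z|^d\tilde u\big\|_{L^2}\le Ch^{2\alpha}(h^d+\|u_J\|).
$$

By (F1) and $\|u_J\|\le C$, also $\|u_J\|_{L^1(B)}^2\le Ch^{2\alpha}\|u_J\|$. With (12) and $2\alpha>d$, we obtain $\Lambda^2\le Ch^{2\alpha}(h^d+\Lambda)$. Hence $\Lambda$, $\|\tilde u\|_{L^1}$, and $\|u_J\|$ are all at most $Ch^{\alpha+d/2}$.

*Step 3.* Decompose $v=\tilde v+v_J$ around $x'$ in the same way. Since $\tilde u(x')=\tilde v(x)=0$, we have $\langle\tilde u,v\rangle=\langle u,\tilde v\rangle=0$. Thus

$$
\rho=\langle u_J,v_J\rangle-\langle\tilde u,\tilde v\rangle.
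$$

By Step 2 and (F3), both terms are $O(h^{2\alpha+d})$, and $2\alpha+d=2\nu+2d$. ∎

**Theorem 3.9.** *Let $k$ be of type (M) and let the data follow (T). Assume that $\mathbb X$ is open and that $p_\tau$ is continuous and positive on $\mathbb X\times\mathbb X$. Let $f\in\mathbb H$ be positive and $\delta>0$. For all but countably many $\varepsilon>0$, w.h.p. either $G_{XY}$ is singular or*

$$
\|\widetilde{\mathcal P}f\|\ge n^{1+\nu/d-\delta}
\qquad\text{and}\qquad
|(\widetilde{\mathcal P}f)(x_{n+1})|\ge n^{1-\delta}.
$$

*For each remaining $\varepsilon$, the probability of this event has a positive lower limit. In particular, (1) is inconsistent for every $\varepsilon>0$.*

*Proof.* Take $S=\{x_2,\dots,x_n\}$, $x=x_1$, and $x'=x_{n+1}$. Let $u$ and $v$ be the unscaled projections defined before Proposition 3.8.

*Step 1: An exact formula.* Suppose that $G_{XY}$ is invertible. For $2\le i\le n$, the feature $\phi(x_i)$ lies in $V_Y$. So (5) reduces to

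$$
\widetilde{\mathcal P}f=\widehat{\mathcal P}f+\frac{(\widehat{\mathcal P}f)(x_1)}{n\varepsilon}\,g,\qquad g=\phi(x_1)-\mathcal J\phi(x_1). \tag{13}
$$

The function $g$ lies in $\mathbb H_S$. Projecting its definition onto $\mathbb H_S$ gives $g=u-av$ for a scalar $a$. From $\langle g,u\rangle=g(x_1)=0$, we obtain $a\langle u,v\rangle=\|u\|^2>0$. Therefore

$$
\|g\|=\|u\|\sqrt{\rho^{-2}-1},\qquad g(x_{n+1})=\|u\|\,\|v\|\,(\rho-\rho^{-1}). \tag{14}
$$

*Step 2: Geometry of the trajectory.* Let $t=1/(m\log n)$. Since $p_\tau\le\bar p$, both endpoints are w.h.p. at distance at least $t$ from $S$. A smooth bump of height one and radius $t$ has norm at most $Ct^{-\nu}$. Pairing $u$ and $v$ with such bumps gives $\|u\|,\|v\|\ge n^{-\nu/d-o(1)}$.

Fix $\eta\in(0,1/3)$ and a compact $K\subset\mathbb X$ with $\pi(K)>1-\eta$. Choose $r$ so small that $\bar p\,|B(0,3r)|\le\eta$ and the closed $2r$-neighborhood $K'$ of $K$ lies in $\mathbb X$. With probability at least $1-3\eta$, both endpoints lie in $K$ and are at least $3r$ apart.

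By ergodicity, w.h.p. at least $n/2$ of the points $x_1,\dots,x_{n-1}$ lie in $K$. The density $p_\tau$ is bounded below for transitions from $K$ to $K'$. Let $h=(\log n)^2/m$ and fix a ball of radius $h/2$ in $K'$. By the strong Markov property, the successors of the first $\lceil n/2\rceil$ visits to $K$ all miss it with probability at most $e^{-nh^d/C}$. A union bound over $O(h^{-d})$ balls shows that, w.h.p., every point of the $r$-neighborhood of $K$ is within $h$ of $S$.

Proposition 3.8 now gives $|\rho|\le n^{-2-2\nu/d+o(1)}$. By (14), with probability at least $1-3\eta-o(1)$, either $G_{XY}$ is singular or

$$
\|g\|\ge n^{2+\nu/d-o(1)},\qquad|g(x_{n+1})|\ge n^{2-o(1)}.
$$

*Step 3: The scalar factor.* The functions $\widehat{\mathcal P}f$ are bounded in $\mathbb H$ and converge to $\mathcal P_kf$ in probability. Since $\eta$ was arbitrary, (13) proves the asserted event with probability at least $\pi(\mathcal P_kf\ne0)-o(1)$.

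The number $\pi(\mathcal P_kf\ne0)$ is positive. Otherwise $\mathcal C_{XX}\mathcal P_kf=0$, and then $\varepsilon\mathcal P_kf=\mathcal C_{YX}f>0$ everywhere, a contradiction.

It remains to show that it equals one for all but countably many $\varepsilon$. For fixed $x$, the function $\varepsilon\mapsto\varepsilon(\mathcal P_kf)(x)$ is real analytic on $(0,\infty)$. It tends to $(\mathcal C_{YX}f)(x)>0$ as $\varepsilon\to\infty$, so it has finitely many zeros in each compact interval.

Suppose that $\pi(\mathcal P_kf=0)>0$ for uncountably many $\varepsilon$. Then some compact interval contains infinitely many $\varepsilon$ for which this measure exceeds a fixed positive number. Some $x$ lies in infinitely many of the corresponding zero sets, which is impossible. ∎

**Example 3.10.** A stationary Ornstein–Uhlenbeck process has a bounded, continuous, positive transition density, and all its moments are finite. Theorems 3.5 and 3.9 thus apply to the same trajectory. With a Gaussian kernel of any bandwidth, (1) is consistent. With a Matérn kernel it is not, and the lower bound on its norm increases with $\nu$. This happens even though rescaled Matérn kernels tend to the Gaussian kernel as $\nu\to\infty$. ▲

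### 3.7 Relationships with Other Methods

**Kernel transfer operators.** The analyses of Kostic et al. (2023) and Philipp et al. (2024), and the conditional density operators of Schuster et al. (2020), invert only symmetric matrices and do not cover (1). Our negative results do not affect the surrogate eigenvalue problems of Klus et al. (2020), by Remark 3.2. Nor do they affect the eigenfunction formula $\Phi G_{XX}^{-1}\mathbf v$ used in their experiments, which contains no $G_{XY}^{-1}$.

**Interpolation with separate centers and nodes.** The closest multivariate result we know is due to Dell'Accio et al. (2023), who prove almost sure invertibility of such random interpolation matrices but no error bound. For the Gaussian kernel on a bounded interval, the interpolation problem reduces to interpolation by exponentials, whose convergence was proved by Yarotsky (2013). Chkifa and Dolbeault (2024) obtain bounds without oversampling by selecting nodes adapted to the space. In Theorem 3.5, the dimension is arbitrary, the matrix is square, and the dynamics supplies the points.

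Two ideas in the proof are borrowed. The determinant argument in Proposition 3.3 adapts the potential used in the analysis of linear bandits (Abbasi-Yadkori et al., 2011). The separate treatment of sparse vectors follows Rudelson and Vershynin (2008).

**Screening.** Stein (2011) studies when screening occurs. For Sobolev spaces of integer order, exponential decay estimates, stronger than the rate in Proposition 3.8, were proved by Hangelbroek et al. (2010) and Schäfer et al. (2021). Our cutoff iteration is of the same kind. It also covers fractional orders, where $\mathcal L$ is nonlocal, and needs the data to be dense only near the two points.

## 4 Conclusion

The Gram matrix formula for the kernel Perron–Frobenius operator contains an additional interpolation step, with nodes at the initial states and centers at their successors. For the Gaussian kernel, this step has a superalgebraically small effect in every dimension. For inverse multiquadrics it can destroy consistency. For Matérn kernels it does so along the trajectories of every process covered by Theorem 3.9. All statements concern exact arithmetic. For computations, formula (7) is preferable, since it inverts only a regularized matrix and is consistent for all these kernels.

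These results do not classify all kernels. We have not treated entire kernels outside type (E), or kernels whose smoothness lies between types (M) and (A). Three further cases remain open: type (A) kernels with stationary data, Matérn kernels with independent pairs, and deterministic dynamics.
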